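# A Short Proof of Asymptotic Normality for Interpretable Functional Principal Components

Claude

*Autonomous unpublished manuscript*

**Summary.** Lin, Wang, and Cao (2016) estimate functional principal components by penalizing both their roughness and the length of their support. Their main theorem states that the estimated eigenvalues are asymptotically normal when the tuning parameters are $o(n^{-1/2})$, and that the estimated eigenfunctions are asymptotically normal when the tuning parameters are $o(n^{-1})$. This article gives a short, self-contained proof at the same rates. It assumes independent, identically distributed, fully observed curves with a finite fourth moment, simple leading eigenvalues, and smooth leading eigenfunctions. One deterministic inequality compares the penalized estimators directly with the ordinary empirical eigenpairs, so no asymptotic theory for smoothed principal components is needed. The inequality also gives strong consistency, and it extends asymptotic normality, under the same conditions, to the estimators defined by projection deflation.

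**Key words:** Central limit theorem; Functional data analysis; Projection deflation; Rayleigh–Ritz method; Roughness penalty; Support penalty.

## 1. Introduction

Functional principal component analysis (FPCA) describes a sample of curves through the leading eigenfunctions of its covariance operator. Dauxois et al. (1982) found the limiting distribution of the empirical eigenvalues and eigenfunctions, and Hall and Hosseini-Nasab (2006) gave stochastic expansions for them. Holzmann and Wilk (2026) recently carried such limits over to the supremum norm. To obtain smooth components, Silverman (1996) built a roughness penalty into the norm and proved consistency. Qi and Zhao (2011) proved that his estimators are asymptotically normal, and Lakraj and Ruymgaart (2017) studied them by operator perturbation in an abstract Hilbert space. Lin et al. (2016) added a penalty on the length of the support, obtaining interpretable functional principal components (iFPCs). Their Theorem 1 extends asymptotic normality to these estimators.

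Three features make that theorem harder than its unpenalized version. The support penalty is discontinuous, so the iFPCs are not given by an eigenvalue equation. Each component is constrained by the earlier ones, in an inner product that changes with the sample size. Finally, the sample curves need not be smooth, so the empirical eigenfunctions may have infinite roughness.

The idea of this article is to place the problem in the fixed space $L^2\oplus L^2$. There the roughness penalty merely restricts the search to a subspace, and the support penalty merely makes the search slightly inexact. A two-sided bound on the explained variance then controls the error by the size of the support penalty and the squared distance from the empirical eigenfunctions to the subspace. That distance is small even when these eigenfunctions are rough. Both penalties are thus removed in one step, and the theorem for Silverman's estimators comes out as a special case. No smoothing operator, bias expansion, or contour integral is used.

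The ingredients have well-known antecedents. Proposition 1 below is an inexact form of the classical error bounds for the Rayleigh–Ritz method (Weinberger, 1960; Birkhoff et al., 1966; Sleijpen et al., 2003), and its use of the eigenvalue gap goes back to Eckart (1930). Errors in successively computed approximate principal components were analyzed by Allen-Zhu and Li (2016) and Jambulapati et al. (2024). The distance just mentioned is a quadratic version of Peetre's $K$-functional (Bergh and Löfström, 1976). Proposition 2 is standard perturbation theory and is reproved for completeness. The contribution is the reduction of the iFPC theorem to these elementary estimates. I have not had access to the supplementary file containing the proofs of Lin et al. (2016), so my account of their work rests on their main text.

Section 2 fixes notation and lists the standard facts used. Section 3 defines the estimators and states two deterministic propositions. Section 4 states the limit theorems, and Section 5 discusses their scope. All proofs are given in Section 6.

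## 2. Preliminaries

Let $\mathscr I$ be a compact interval of length $|\mathscr I|$, and let $L^2=L^2(\mathscr I)$ have its usual inner product and norm. For operators, $\|\cdot\|$ is the operator norm, and $(f\otimes h)x=\langle h,x\rangle f$. A *positive operator* means a compact, self-adjoint, nonnegative operator on $L^2$. Its eigenvalues are listed in nonincreasing order with multiplicity, and its eigenfunctions are taken orthonormal.

Let $X_1,X_2,\ldots$ be independent copies of a mean-zero random element $X$ of $L^2$ with $\mathbb E\|X\|^2<\infty$. Put
$$
\mathcal C=\mathbb E(X\otimes X),\qquad \widehat{\mathcal C}=\frac1n\sum_{i=1}^nX_i\otimes X_i,\qquad \Delta=\widehat{\mathcal C}-\mathcal C .
$$
The targets are the first $m$ eigenpairs $(\lambda_k,\xi_k)$ of $\mathcal C$, where $m$ is fixed.

The Sobolev space $W_2^2$ consists of the functions $f$ such that $f$ and $f'$ are absolutely continuous and $\mathcal D^2f=f''\in L^2$. It contains the polynomials and is therefore dense in $L^2$. For $\gamma\ge0$, the inner product of Silverman (1996) on $W_2^2$ is
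$$
\langle f,h\rangle_\gamma=\langle f,h\rangle+\gamma\langle\mathcal D^2f,\mathcal D^2h\rangle ,
$$
with norm $\|\cdot\|_\gamma$.

Besides the spectral theorem and the basic properties of weak convergence, the proofs use two textbook facts (Bosq, 2000; Hsing and Eubank, 2015).

* **Weyl's inequality.** The $k$th eigenvalues of two positive operators $\mathcal A$ and $\mathcal B$ differ by at most $\|\mathcal A-\mathcal B\|$.
* **Limit theorems for sample means.** In a separable Hilbert space, the average of $n$ independent copies of $U$ converges almost surely to $\mathbb EU$ if $\mathbb E\|U\|<\infty$. If $\mathbb E\|U\|^2<\infty$, then $\sqrt n$ times its error converges in distribution to a mean-zero Gaussian element with the covariance of $U$.

The Hilbert–Schmidt norm of $U=X\otimes X$ is $\|X\|^2$, and this norm dominates the operator norm. Hence $\|\Delta\|\to0$ almost surely. If $\mathbb E\|X\|^4<\infty$, then also $\sqrt n\,\Delta\Rightarrow\mathcal G$, a mean-zero Gaussian Hilbert–Schmidt operator.

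## 3. Interpretable FPCA

### 3.1. *Formulation*

Let $\gamma,\rho_1,\ldots,\rho_m\ge0$ be nonrandom tuning parameters that depend on $n$, and let $S(f)$ be the Lebesgue measure of $\{t:f(t)\ne0\}$. The $k$th iFPC $\widehat\xi_k$ maximizes
$$
\frac{\langle f,\widehat{\mathcal C}f\rangle}{\|f\|_\gamma^2}-\rho_kS(f)\tag{1}
$$
over $f\in W_2^2$ with $\|f\|_\gamma=1$ and $\langle f,\widehat\xi_j\rangle_\gamma=0$ for $j<k$. The eigenvalue estimator is $\widehat\lambda_k=\langle\widehat\xi_k,\widehat{\mathcal C}\widehat\xi_k\rangle$. Setting every $\rho_k=0$ gives Silverman's components $\widetilde\xi_k$.

Only one consequence of this definition is needed. For $\rho\ge0$, call $f_1,\ldots,f_m\in W_2^2$ a *$\rho$-maximizing system* for a positive operator $\mathcal A$ if they are orthonormal in $\langle\cdot,\cdot\rangle_\gamma$ and, for each $k\le m$,
$$
\langle f,\mathcal Af\rangle\le\langle f_k,\mathcal Af_k\rangle+\rho
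\quad\text{whenever }\|f\|_\gamma=1\text{ and }\langle f,f_j\rangle_\gamma=0\text{ for all }j<k.\tag{2}
$$
Since $0\le S\le|\mathscr I|$, the iFPCs form such a system for $\widehat{\mathcal C}$ with
$$
\rho=|\mathscr I|\max_{k\le m}\rho_k .
$$

Lin et al. (2016) also define a variant by projection deflation. Let $\Pi_k$ be the orthogonal projection in $L^2$ onto $\{\widehat\xi_1,\ldots,\widehat\xi_{k-1}\}^\perp$, and put $\widehat{\mathcal C}_k=\Pi_k\widehat{\mathcal C}\,\Pi_k$. In this variant, $\widehat\xi_k$ maximizes
$$
\langle f,\widehat{\mathcal C}_kf\rangle-\rho_kS(f)\tag{3}
$$
subject only to $\|f\|_\gamma=1$, and $\widehat\lambda_k=\langle\widehat\xi_k,\widehat{\mathcal C}_k\widehat\xi_k\rangle$.

### 3.2. *Method*

Identify $h\in L^2$ with $(h,0)\in L^2\oplus L^2$, and define
$$
Jf=(f,\sqrt\gamma\,\mathcal D^2f),\qquad V=\{Jf:f\in W_2^2\}.
$$
Then $\langle Jf_1,Jf_2\rangle=\langle f_1,f_2\rangle_\gamma$, and $\langle Jf,h\rangle=\langle f,h\rangle$ for $h\in L^2$. The distance from $h\in L^2$ to the linear subspace $V$ is
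$$
d_\gamma(h)=\inf_{f\in W_2^2}\left(\|h-f\|^2+\gamma\|\mathcal D^2f\|^2\right)^{1/2}.\tag{4}
$$
As a distance to a subspace, $d_\gamma$ is a seminorm. It is nondecreasing in $\gamma$ and satisfies
$$
d_\gamma(h)\le\|h\|,\qquad d_\gamma(h)\le\sqrt\gamma\,\|\mathcal D^2h\|\ \text{ if }h\in W_2^2,\qquad\lim_{\gamma\to0}d_\gamma(h)=0.\tag{5}
$$
These follow by taking $f=0$, taking $f=h$, and using the density of $W_2^2$, respectively. The first makes $d_\gamma$ continuous on $L^2$.

The following inequality accounts for both penalties. It requires no smoothness of the eigenfunctions and no smallness of $\gamma$ or $\rho$.

PROPOSITION 1. *Let $\mathcal A$ be a positive operator with eigenpairs $(\mu_k,e_k)$ and $g=\min_{k\le m}(\mu_k-\mu_{k+1})>0$. Let $f_1,\ldots,f_m$ be a $\rho$-maximizing system for $\mathcal A$, with signs such that $\langle f_k,e_k\rangle\ge0$. Put $\ell_k=\langle f_k,\mathcal Af_k\rangle$ and $d=\max_{k\le m}d_\gamma(e_k)$. Then, for $k\le m$,*
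$$
\max\left\{|\ell_k-\mu_k|,\ \frac g2\|Jf_k-e_k\|^2\right\}\le\left(1+\frac{4\mu_1}{g}\right)^{k-1}(\rho+\mu_1d^2).\tag{6}
$$

The sampling error is handled by the usual first-order expansion; compare Bosq (2000, Lemma 4.3) and Hsing and Eubank (2015, Section 5.1).

PROPOSITION 2. *Let $(\lambda,\xi)$ and $(\mu,e)$ be $k$th eigenpairs of positive operators $\mathcal A$ and $\mathcal A+\mathcal E$, with $\langle e,\xi\rangle\ge0$. Suppose $\lambda$ is simple and at distance at least $g>0$ from the rest of the spectrum of $\mathcal A$. Let $\mathcal R$ be the inverse of $\lambda I-\mathcal A$ on $\xi^\perp$, extended by $\mathcal R\xi=0$, and put $\eta=\|\mathcal E\|/g$. Then*
$$
\|e-\xi\|\le3\eta,\qquad\|e-\xi-\mathcal R\mathcal E\xi\|\le10\eta^2,\qquad|\mu-\lambda-\langle\xi,\mathcal E\xi\rangle|\le6g\eta^2 .
$$

## 4. Asymptotic Properties

Each condition below is contained in the assumption with the same number in Lin et al. (2016).

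ASSUMPTION 1. *$\mathbb E\|X\|^4<\infty$.*

ASSUMPTION 2. *The eigenfunctions $\xi_1,\ldots,\xi_m$ belong to $W_2^2$.*

ASSUMPTION 3. *$\lambda_1>\lambda_2>\cdots>\lambda_m>\lambda_{m+1}$.*

Their Assumption 1 lists the finite fourth moment as a consequence of the finite trace of $\mathcal C$. It must be read as a hypothesis: Section 5 shows that it does not follow, and that asymptotic normality can fail without it.

As in their statements, the maximizers are taken as given, and any measurable choice is allowed. Signs may be fixed by their convention, $\langle\widehat\xi_k,\widetilde\xi_k\rangle_\gamma\ge0$ and $\langle\widetilde\xi_k,\xi_k\rangle\ge0$, or simply by $\langle\widehat\xi_k,\xi_k\rangle\ge0$. The results hold for both. Write $\mathcal R_k$ for the inverse of $\lambda_kI-\mathcal C$ on $\xi_k^\perp$, extended by $\mathcal R_k\xi_k=0$.

THEOREM 1 (**Asymptotic Normality**). *Under Assumptions 1–3, the estimators defined by (1) have the following mean-zero Gaussian limits as $n\to\infty$.*

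*(i) If $\gamma=o(n^{-1/2})$ and $\rho_k=o(n^{-1/2})$ for all $k\le m$, then*
$$
\{\sqrt n(\widehat\lambda_k-\lambda_k)\}_{k\le m}\Rightarrow\{\langle\xi_k,\mathcal G\xi_k\rangle\}_{k\le m}\quad\text{in }\mathbb R^m .
$$

*(ii) If $\gamma=o(n^{-1})$ and $\rho_k=o(n^{-1})$ for all $k\le m$, then*
$$
\{\sqrt n(\widehat\xi_k-\xi_k)\}_{k\le m}\Rightarrow\{\mathcal R_k\mathcal G\xi_k\}_{k\le m}\quad\text{in }(L^2)^m .
$$

This is Theorem 1 of Lin et al. (2016), with the limits identified. Their Theorem 2 is obtained along the way, without Assumptions 1 and 2.

THEOREM 2 (**Strong Consistency**). *Suppose that $\mathbb E\|X\|^2<\infty$, that Assumption 3 holds, and that $\gamma,\rho_1,\ldots,\rho_m\to0$. Then the estimators defined by (1) satisfy $\widehat\lambda_k\to\lambda_k$ and $\|\widehat\xi_k-\xi_k\|\to0$ almost surely for all $k\le m$.*

For the deflation estimators, their Theorem 3 asserts strong consistency. The present argument gives asymptotic normality as well.

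THEOREM 3 (**Projection Deflation**). *Theorems 1 and 2 remain true, under their respective hypotheses, for the estimators defined by (3).*

## 5. Discussion

The proofs of Theorems 1 and 2 use the criterion (1) only through (2). They therefore cover any bounded penalty in place of $S$, as well as optimization errors that can be absorbed into $\rho$. They use only that $\mathcal D^2$ is a linear map with dense domain, so they also cover the derivatives of other orders allowed by Lin et al. (2016). Tied leading eigenvalues, discretely observed curves, recovery of the support, and the accuracy of their greedy algorithm are not addressed.

To see why Assumption 1 must be imposed, take $X=\sum_kZ_k\xi_k$ with a smooth orthonormal basis and independent symmetric scores. Let $P(Z_1^2>x)=x^{-3/2}$ for $x\ge1$, and let $Z_k\sim N(0,2^{-k})$ for $k\ge2$. The covariance is strictly positive definite with finite trace, and Assumptions 2 and 3 hold, but $\mathbb EZ_1^4=\infty$.

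Put $M_n=n^{-1}\sum_i\langle X_i,\xi_1\rangle^2$. By the stable limit theorem (Feller, 1971, Chapter XVII), $n^{1/3}(M_n-\lambda_1)$ converges to a nondegenerate mean-zero stable law of index $3/2$. Taking $f=\xi_1/\|\xi_1\|_\gamma$ in (2) gives $\widehat\lambda_1\ge M_n-O_p(\gamma+\rho)$. Hence $\sqrt n(\widehat\lambda_1-\lambda_1)$ is not tight when $\gamma+\rho=o(n^{-1/2})$.

## 6. Supplementary Material

### 6.1. *Proof of Proposition 1*

The vectors $u_j=Jf_j$ are orthonormal, and so are the $e_j$. For $j<k$ it follows that $\langle u_k,e_j\rangle=\langle u_k,e_j-u_j\rangle$ and $\langle e_k,u_j\rangle=\langle e_k,u_j-e_j\rangle$. With $s_k=\sum_{j<k}\|u_j-e_j\|^2$, the Cauchy–Schwarz inequality gives
$$
\sum_{j<k}\langle u_k,e_j\rangle^2\le s_k,\qquad\sum_{j<k}\langle e_k,u_j\rangle^2\le s_k.\tag{7}
$$

*Upper bound on $\ell_k$.* Put $c=\langle u_k,e_k\rangle\in[0,1]$, so that $1-c^2\ge1-c=\frac12\|u_k-e_k\|^2$. Split the sum $\ell_k=\sum_j\mu_j\langle u_k,e_j\rangle^2$ into $j<k$, $j=k$, and $j>k$. By (7) and Bessel's inequality,
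$$
\ell_k\le\mu_1s_k+\mu_kc^2+\mu_{k+1}(1-c^2)\le\mu_k+\mu_1s_k-\frac g2\|u_k-e_k\|^2.\tag{8}
$$

*Lower bound on $\ell_k$.* Let $Q$ be the orthogonal projection onto $\{u_1,\ldots,u_{k-1}\}^\perp$. Take any $v\in V$ and put $w=Qv$, which lies in $V$ because the $u_j$ do. By (7),
$$
\|e_k-w\|^2=\|Q(e_k-v)\|^2+\|(I-Q)e_k\|^2\le\|e_k-v\|^2+s_k .
$$
If $w\ne0$, then $w/\|w\|=Jf$ for an $f$ admissible in (2). Since $\langle f,\mathcal Af\rangle\ge\mu_k\langle f,e_k\rangle^2$,
$$
\ell_k+\rho\ge\mu_k\frac{\langle w,e_k\rangle^2}{\|w\|^2}\ge\mu_k\left(2\langle w,e_k\rangle-\|w\|^2\right)=\mu_k\left(1-\|e_k-w\|^2\right).
$$
If $w=0$, the last expression is zero and is still at most $\ell_k+\rho$. Letting $\|e_k-v\|$ approach $d_\gamma(e_k)$ yields
$$
\ell_k\ge\mu_k-\rho-\mu_1(d^2+s_k).\tag{9}
$$

By (8) and (9), the left side of (6) is at most $t_k=\rho+\mu_1d^2+2\mu_1s_k$. Consequently,
$$
t_{k+1}=t_k+2\mu_1\|u_k-e_k\|^2\le(1+4\mu_1/g)\,t_k .
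$$
Since $t_1=\rho+\mu_1d^2$, this proves (6). ∎

### 6.2. *Proof of Proposition 2*

Put $h=e-\xi$, $c=\langle e,\xi\rangle\in[0,1]$, and $\mathcal T=\mathcal E+(\lambda-\mu)I$. Then $\|\mathcal R\|\le1/g$, and Weyl's inequality gives $\|\mathcal T\|\le2g\eta$. The eigenvalue equation for $e$ reads $(\lambda I-\mathcal A)e=\mathcal Te$. Applying $\mathcal R$ to it, and separately taking its inner product with $\xi$, gives
$$
e-c\xi=\mathcal R\mathcal Te,\qquad\langle\xi,\mathcal Te\rangle=0 .
$$
Thus $\|h\|^2=2(1-c)\le2(1-c^2)=2\|\mathcal R\mathcal Te\|^2\le8\eta^2$, which gives the first bound. Substituting $e=\xi+h$ in the two identities gives
$$
h-\mathcal R\mathcal E\xi=\mathcal R\mathcal Th-\tfrac12\|h\|^2\xi,\qquad\mu-\lambda-\langle\xi,\mathcal E\xi\rangle=\langle\xi,\mathcal Th\rangle .
$$
The right sides have size at most $6\eta^2+4\eta^2$ and $6g\eta^2$, respectively. ∎

### 6.3. *Proof of Theorems 1 and 2*

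Let $(\mu_k,e_k)$ be the eigenpairs of $\widehat{\mathcal C}$, with $\langle e_k,\xi_k\rangle\ge0$, and put
$$
\delta=\rho+\max_{k\le m}d_\gamma(e_k)^2 .
$$

*Consistency.* Almost surely $\|\Delta\|\to0$. Hence $\mu_k\to\lambda_k$ for $k\le m+1$ by Weyl's inequality, and $e_k\to\xi_k$ for $k\le m$ by Proposition 2. For the moment, choose the signs so that $\langle\widehat\xi_k,e_k\rangle\ge0$. By Assumption 3 and Proposition 1, there is a constant $K$ such that, almost surely for all large $n$,
$$
|\widehat\lambda_k-\mu_k|+\|J\widehat\xi_k-e_k\|^2\le K\delta,\qquad k\le m.\tag{10}
$$
By (5), $d_\gamma(e_k)\le d_\gamma(\xi_k)+\|e_k-\xi_k\|\to0$, so $\delta\to0$ almost surely. Therefore $\widehat\lambda_k\to\lambda_k$ and $J\widehat\xi_k\to\xi_k$. Taking first coordinates gives $\widehat\xi_k\to\xi_k$.

The same argument applies to Silverman's components, signed in the same way. Thus $\langle\widehat\xi_k,\xi_k\rangle$, $\langle\widetilde\xi_k,\xi_k\rangle$, and $\langle\widehat\xi_k,\widetilde\xi_k\rangle_\gamma=\langle J\widehat\xi_k,J\widetilde\xi_k\rangle$ all tend to $1$. The provisional signs therefore agree with both conventions of Section 4, almost surely for all large $n$. This proves Theorem 2, and shows that (10) holds under either convention.

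*Normality.* Under Assumption 1, $\sqrt n\,\Delta\Rightarrow\mathcal G$, and so $\sqrt n\|\Delta\|^2\to0$ in probability. Proposition 2 gives, jointly in $k\le m$,
$$
\sqrt n\,(\mu_k-\lambda_k,\ e_k-\xi_k)\Rightarrow(\langle\xi_k,\mathcal G\xi_k\rangle,\ \mathcal R_k\mathcal G\xi_k).\tag{11}
$$
The limit is a continuous linear image of $\mathcal G$, so it is Gaussian with mean zero.

Fix $k$, and write $Y_n=\sqrt n(e_k-\xi_k)$ and $Y=\mathcal R_k\mathcal G\xi_k$. For fixed $a,\gamma_0>0$, eventually $d_\gamma\le d_{\gamma_0}$, and the set $\{h:d_{\gamma_0}(h)\ge a\}$ is closed. By the portmanteau theorem,
$$
\limsup_{n\to\infty}P\{d_\gamma(Y_n)\ge a\}\le P\{d_{\gamma_0}(Y)\ge a\}.
$$
The right side tends to zero as $\gamma_0\to0$, by (5). Hence $d_\gamma(Y_n)=o_p(1)$. Assumption 2 and (5) now give
$$
d_\gamma(e_k)\le d_\gamma(\xi_k)+n^{-1/2}d_\gamma(Y_n)\le\sqrt\gamma\,\|\mathcal D^2\xi_k\|+o_p(n^{-1/2}),
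$$
and therefore
$$
\delta=O(\gamma+\rho)+o_p(n^{-1}).
$$

In case (i), $\delta=o_p(n^{-1/2})$, so (10) gives $\sqrt n(\widehat\lambda_k-\mu_k)=o_p(1)$. In case (ii), $\delta=o_p(n^{-1})$, so (10) gives $\sqrt n\|\widehat\xi_k-e_k\|\le\sqrt n\|J\widehat\xi_k-e_k\|=o_p(1)$. Both conclusions follow from (11) and Slutsky's theorem. ∎

### 6.4. *Proof of Theorem 3*

Section 6.3 uses the iFPCs only through (10), so it suffices to prove (10) for the deflation estimators. Work on the almost sure event that $\|\Delta\|\to0$, on which $\varepsilon=\sqrt\delta\to0$. The $O(\cdot)$ bounds below hold for all large $n$ with nonrandom constants. The case $k=1$ is unchanged.

Suppose (10) holds for all indices $j<k$. Then $\widehat\xi_j=e_j+O(\varepsilon)$, so the $L^2$ Gram matrix $B$ of $\widehat\xi_1,\ldots,\widehat\xi_{k-1}$ is $I+O(\varepsilon)$. In operator norm,
$$
I-\Pi_k=\sum_{i,j<k}(B^{-1})_{ij}\,\widehat\xi_i\otimes\widehat\xi_j=\sum_{j<k}e_j\otimes e_j+O(\varepsilon).
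$$
Hence $\widehat{\mathcal C}_k=\mathcal A+O(\varepsilon)$, where $\mathcal A=\sum_{j\ge k}\mu_j\,e_j\otimes e_j$ has leading eigenpair $(\mu_k,e_k)$. The vector $r=(I-\Pi_k)e_k$ is $O(\varepsilon)$ and satisfies $\langle e_k,r\rangle=\|r\|^2$. Thus
$$
\langle e_k,\widehat{\mathcal C}_ke_k\rangle=\langle e_k-r,\widehat{\mathcal C}(e_k-r)\rangle=\mu_k-2\mu_k\|r\|^2+\langle r,\widehat{\mathcal C}r\rangle=\mu_k+O(\varepsilon^2).
$$

By Weyl's inequality, the gap between the first two eigenvalues tends to $\lambda_k-\lambda_{k+1}>0$ for both $\mathcal A$ and $\widehat{\mathcal C}_k$. Proposition 2 shows that $\widehat{\mathcal C}_k$ has a leading eigenpair
$$
\mu'=\mu_k+O(\varepsilon^2),\qquad e'=e_k+O(\varepsilon).
$$
In particular, $d_\gamma(e')\le d_\gamma(e_k)+\|e'-e_k\|=O(\varepsilon)$.

The single function $\widehat\xi_k$ is a $\rho$-maximizing system for $\widehat{\mathcal C}_k$. Choosing its sign so that $\langle\widehat\xi_k,e'\rangle\ge0$, Proposition 1 with $m=1$ gives
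$$
|\widehat\lambda_k-\mu'|+\|J\widehat\xi_k-e'\|^2=O(\varepsilon^2).
$$
With this sign $\langle\widehat\xi_k,e_k\rangle\to1$, so it is eventually the sign used in (10). The last two displays give (10) for the index $k$, completing the induction. ∎
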